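# Worst-Case Membership Leakage of Summary Statistics under Drift and Arbitrary Feature Dependence

Claude

*Autonomous unpublished manuscript*

## Abstract

Berrang, Ryan and Wooldridge (PoPETs 2026) bound the error of membership inference on published means of independent Gaussian features. They also observe that real temporal drift hurts attacks far more than synthetic noise does. They leave open how to handle dependent features and whether drift can serve as a defense.

We study Gaussian features in which a study record consists of a stable profile, carrying a fraction $r<1$ of the variance, and a fluctuation that is independent across features. The dependence within the stable profile is arbitrary. For $n$ participants and $m$ features, we prove that the KL divergence between the member and non-member hypotheses is at most $\frac{\pi^2}{6}\frac mn\frac r{1-r}$, even if the sorted values of every feature are published.

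For fixed $r$ and $n\to\infty$, we determine the worst case over all dependence structures to first order, both for $m\ll n$ and for $m\gg n$. The result covers means, means with standard deviations, and sorted values. The worst case is attained by an adversary who knows the population and holds only $O(\log n+m/n)$ features of the target, at any fixed noise level. For sorted values, dependence increases the asymptotic leakage about the stable profile by a factor of at most $\pi^2/6$, and this constant is optimal.

## 1 Introduction

Published per-feature statistics can reveal who took part in a study [3, 10, 19]. Berrang, Ryan and Wooldridge [5] examine this risk when the adversary's copy of the target record is noisy, incomplete, or taken at a later time. In their experiments, two standard attacks tolerate added noise and missing features but collapse under real drift of miRNA profiles. They also report that correlated features make the attacks stronger.

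Their lower bound on the error does not cover these effects. It concerns exact records, independent features and published means. A failed attack also gives no guarantee, since a better attack might exploit the dependence among features. We therefore ask how much the published statistics can leak under the *least favorable* dependence.

**Contributions.** All results assume Gaussian marginals and a fluctuation in the study record that is independent across features.

- We prove a **lower bound on the error of every test** (Theorem 4.1). It holds for all $n\ge2$ and $m$, every dependence among the stable profiles' features, and every per-feature summary.
- We find the **exact worst-case leakage** to first order as $n\to\infty$, for $m\ll n$ and for $m\gg n$ (Theorem 4.2). In the first regime no dependence structure leaks more about the stable profile than independent features do. In the second, dependence strictly increases the leakage.
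- We show that **target-side noise and missing features give no first-order protection in the worst case** in either regime. This holds at any fixed noise level, once the adversary has a sufficiently large multiple of $\log n+m/n$ features.
- We **separate synthetic noise from real drift** (Corollary 4.4). The two can look identical feature by feature. Yet against sorted values, the worst-case attack needs $\Omega(n)$ features under drift and only $O(\log n)$ under synthetic noise.

**Takeaway.** Worst-case protection comes from the unpredictable part of the record *that entered the study*. Degrading the adversary's copy is not a substitute.

**Paper outline.** Sections 2 and 3 give the background and the model. Section 4 states the bounds, and Section 5 constructs the populations that attain them. Section 6 discusses related work and Section 7 concludes. Proofs appear in Appendix A.

## 2 Background

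### 2.1 Summary Statistics

A study holds an $n\times m$ table, with $n\ge2$, and publishes $R=(R_1,\dots,R_m)$, where $R_j$ is computed from column $j$. We index three releases by a parameter $K$:

- $K=1$: the mean.
- $K=2$: the mean and standard deviation.
- $K=\infty$: the sorted column.

The sorted column determines every symmetric summary of a feature, including quantiles, extremes and histograms. Upper bounds on leakage for $K=\infty$ apply to all of these.

### 2.2 Leakage and Inference Error

Let $P$ and $Q$ be the laws of the adversary's view for a member and a non-member. We call $\Lambda=D_{\rm KL}(P\|Q)$ the *leakage*, with natural logarithms throughout. Under equal priors, Pinsker's inequality gives

$$\text{min error}\ \ge\ \tfrac12\big(1-\sqrt{\Lambda/2}\big).\tag{1}$$

Theorem 4.1 of [5] is (1) with $\Lambda=\frac m2\log\frac n{n-1}+\frac12\sum_j\delta_j^2/\sigma_j^2$. The first term measures individual membership. The second measures a disease-driven shift $\delta$ between the pool and the population.

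## 3 Threat Model

**Setting.** Features are standardized. Each individual has a *stable profile* $W\in\mathbb R^m$, drawn independently from a population law $\nu$. We require only that each coordinate of $W$ be $\mathcal N(0,1)$. The study records

$$X_j=\sqrt r\,W_j+\sqrt{1-r}\,Z_j,\qquad j\le m,$$

and the adversary holds

$$Y_j=\sqrt s\,W_j+\sqrt{1-s}\,Z'_j,\qquad j\le k,$$

where $k\le m$ and all $Z_j,Z'_j$ are independent standard Gaussians. Unless stated otherwise, $0<r<1$ and $0<s\le1$. The parameter $r$ is the test–retest reliability, that is, the correlation between two independent study measurements of one feature.

The pool consists of individuals $1,\dots,n$. The adversary knows $\nu$ and sees $R$ together with $Y$. Under $H_1$ the sample $Y$ belongs to individual 1. Under $H_0$ it belongs to a further individual 0 drawn from $\nu$. Hence

$$\Lambda(\nu)=I(Y;R)\ \text{ under }H_1,\qquad\text{and we set}\qquad\Lambda^*=\sup_\nu\Lambda(\nu).$$

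**Noise, drift and missing features.** We model real drift by $s=r$, so that the adversary holds a second measurement of the same person. The synthetic noise of scale $\alpha$ in [5] corresponds to $r=1$ and $s=1/(1+\alpha^2)$. Missing features correspond to $k<m$, with the release left intact.

**Group-level signal.** Our non-member shares the pool's condition, as in the transferred-individual test of [5]. If a non-member's sample instead has a different law $Q_Y$, the chain rule gives $D_{\rm KL}(P\|Q)=\Lambda(\nu)+D_{\rm KL}(P_Y\|Q_Y)$. The two-term decomposition of [5] thus persists, and we study the individual term.

## 4 Theoretical Analysis

Two constants govern the results:

$$A_K(r)=\frac12\sum_{l=1}^Kr^l,\qquad B_K(r)=\frac12\sum_{l=1}^K\log\frac1{1-r^l}.$$

We omit the argument when it is $r$.

**Theorem 4.1 (Bound under Arbitrary Dependence).** *For all $n\ge2$, $m$, $k$, $s$, all $r\in(0,1)$ and $K\in\{1,2,\infty\}$,*

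$$\Lambda^*\ \le\ \frac{2m}nB_K\ \le\ \frac{\pi^2}6\cdot\frac mn\cdot\frac r{1-r}.$$

*Consequently, for every population and every test,*

$$\text{error}\ \ge\ \frac12\Big(1-\sqrt{\tfrac mnB_K}\Big).$$

**Theorem 4.2 (Exact Worst Case).** *Fix $r\in(0,1)$, $s\in(0,1]$ and $K\in\{1,2,\infty\}$. There is a constant $C_0=C_0(r,s)$ such that the following holds as $n\to\infty$, whenever $C_0(\log n+m/n)\le k\le m$.*

1. *In every regime, $A_K-o(1)\le\frac nm\Lambda^*\le B_K+o(1)$.*
2. *If $m/n\to0$, then $\frac nm\Lambda^*\to A_K$.*
3. *If $m/n\to\infty$, then $\frac nm\Lambda^*\to B_K$.*

*The upper bounds need no condition on $k$.*

> **Assumptions and Tightness**
>
> **Dependence.** The stable profile need not be jointly Gaussian. Only the fluctuation $Z$ must be independent across features. Any fluctuation shared between features has to be counted as part of $W$.
>
> **Adversarial knowledge.** The upper bounds are proved for an adversary who knows the target's stable profile exactly. They therefore cover any number of independent later measurements.
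>
> **Tightness.** Parts 2 and 3 are exact to first order for the leakage. Converting leakage to error through (1) may still lose a constant factor in the adversary's advantage.

### 4.1 Special Cases

**Independent features.** The following baseline shows what dependence changes.

**Proposition 4.3.** *Fix $r$, $s$ and $K$, and let $\nu=\mathcal N(0,\mathrm{Id})$. Then $\frac nk\Lambda(\nu)\to A_K(rs)$ as $n\to\infty$, uniformly in $1\le k\le m$.*

With independent features, the leakage depends on the number $k$ of *known* features and on the product $rs$. In Theorem 4.2 it depends on the number $m$ of *published* features and on $r$ alone.

**Sorted columns.** Here $A_\infty=\frac r{2(1-r)}$, and we show in Appendix A.1 that

$$\frac{B_\infty}{A_\infty}\le\frac{\pi^2}6,\qquad\lim_{r\to1}\frac{B_\infty}{A_\infty}=\frac{\pi^2}6.\tag{2}$$

Take as the baseline independent features and an adversary with the full stable profile ($s=1$, $k=m$). Asymptotically, no dependence structure exceeds this baseline by more than a factor $\pi^2/6$. By part 3, no smaller factor works for all $r$. For $K=1$ and $K=2$, in contrast, $B_K/A_K$ is unbounded as $r\to1$.

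**Table 1: Worst-case values of $\frac nm\Lambda^*$ from Theorem 4.2.**

| Release | $r=0.5$, $m\ll n$ | $r=0.5$, $m\gg n$ | $r=0.9$, $m\ll n$ | $r=0.9$, $m\gg n$ |
|---|---|---|---|---|
| Means | 0.25 | 0.35 | 0.45 | 1.15 |
| Means and standard deviations | 0.375 | 0.49 | 0.855 | 1.98 |
| Sorted columns | 0.50 | 0.62 | 4.50 | 6.78 |

**Synthetic noise versus real drift.** In both cases below, each pair $(X_j,Y_j)$ is standard bivariate Gaussian with correlation $\rho$.

**Corollary 4.4.** *Fix $\rho\in(0,1)$ and publish the sorted columns.*

1. *Under real drift ($r=s=\rho$), if $m=o(n)$, the minimum error tends to $\frac12$ for every population.*
2. *Under synthetic noise ($r=1$, $s=\rho^2$), some population with $m=k=O(\log n)$ has minimum error at most $1/n$.*

### 4.2 Interpretation

With independent features, only the correlation $\sqrt{rs}$ between the two records matters, so the source of the noise is irrelevant. Dependence breaks this symmetry. Redundancy among features can let the adversary correct the errors in their own copy and fill in what is missing. It cannot remove the fluctuation that entered the published statistics.

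This also applies to ordinary releases. Hold the correlation $\sqrt{rs}$ fixed and let $r$ approach 1. Since $B_1(r)\to\infty$, part 3 shows that no bound of the form $f(rs)\,m/n$ holds for all populations, even when only means are published.

> **Theoretical Findings**
>
> An independent fluctuation in the study record limits the leakage to $O(m/n)$, for every per-feature summary and every dependence within the stable profile. In the two regimes of Theorem 4.2, the leading constant is determined by the test–retest reliability and the type of release.

## 5 Attaining the Bounds

### 5.1 A Population of Types

Let $M$ be even, and draw a *codebook* of independent standard Gaussians $c_{uj}$, for $u\le M$ and $j\le m$. Divide the real line into $M$ consecutive cells of equal Gaussian probability. In feature $j$, assign to type $u$ the cell whose rank equals the rank of $c_{uj}$ within column $j$ of the codebook.

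An individual receives a uniform type $\tau\in\{1,\dots,M\}$. Independently for each $j$, we then draw $W_j$ from $\mathcal N(0,1)$ conditioned on the cell of $\tau$. This is a Latin hypercube design [13]. For every fixed codebook without ties, each $W_j$ is exactly standard Gaussian, so the resulting law $\nu_c$ is admissible.

Because $M$ is even, every cell has a sign. Let $\hat\tau(Y)$ be a type whose cells agree in sign with the largest number of $Y_1,\dots,Y_k$. Put $\kappa=\arcsin(\sqrt s)/\pi$.

**Lemma 5.1.** *Averaged over the codebook:*

1. *$\mathbb E|W_j-c_{\tau j}|=O(M^{-1/2})$.*
2. *If $k\ge4\kappa^{-2}\log M$, then $\Pr(\hat\tau(Y)\ne\tau)\le1/M$.*

### 5.2 Repairing the Target's Sample

When $M$ is large, the pool looks like a sample with independent features. The adversary nevertheless recovers essentially the whole stable profile from $O(\log M)$ noisy coordinates.

**Proposition 5.2.** *Under the hypotheses of Theorem 4.2, $\Lambda^*\ge(A_K-o(1))\,m/n$.*

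### 5.3 Decoding the Whole Pool

An attack that scores one target treats the other participants as noise. When $m\gg n$, the adversary can do better by searching for the $n$ types that jointly fit the published statistics best.

**Proposition 5.3.** *Assume the hypotheses of Theorem 4.2 and $m/n\to\infty$. For every fixed $\theta\in(0,1)$ and all large $n$, some population admits an attack with*

$$\mathrm{TPR}\ge1-\theta,\qquad\mathrm{FPR}\le\exp\big(-(1-\theta)B_K\,m/n\big).$$

## 6 Related Work

**MIAs on summary statistics.** Homer et al. [10] introduced these attacks. Sankararaman et al. [19] derived the $m/n$ scaling for independent features, and Backes et al. [3] treated miRNA data. Dwork et al. [8] allow noisy releases. Azize and Basu [2] give exact asymptotics for means of independent features, including a misspecified target. Su, Cheng and Wang [20] compute the leakage of one shuffled column over a finite alphabet. Proposition 4.3 is a Gaussian counterpart of these calculations and serves only as our baseline.

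**Dependent features.** Murakonda et al. [15] analyze released graphical models. Haghifam, Smith and Ullman [9] study Gaussian means with unknown covariance. Oakley et al. [16] develop a Bayesian attack for populations given as Bayesian networks. These works treat particular families of populations. We are not aware of an earlier determination of the worst case over all dependence structures.

**Broken samples.** The product $\prod_l(1-r^l)^{-1}$ and the limiting likelihood ratio for two unpaired correlated samples are known from Bai and Hsing [4] and Jiao, Wu and Xu [11]. Lemma A.1 for $K=\infty$ is the form of their results that we need, and we include a proof.

**Coding.** The link between tracing and fingerprinting codes is due to Bun, Ullman and Vadhan [6]. The gap between $A_K$ and $B_K$ parallels the gap between simple and joint decoding of such codes [1, 14]. Proposition 5.3 adapts random coding for unsourced multiple access [17] and nearest-neighbor decoding under non-Gaussian noise [12]. The symmetry step in Lemma A.3 is in the spirit of Dembo, Kagan and Shepp [7].

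## 7 Conclusion

In our model, drift is a defense against every attack on per-feature summaries when $m\ll n$, whatever the dependence within the stable profile. We identified the best possible leakage constant for $m\ll n$ and for $m\gg n$. A fixed level of noise on the adversary's side changes neither constant.

**Limitations and future work.** When $m/n$ tends to a positive constant, we only locate the worst case between $A_K$ and $B_K$. The limits hold for fixed $r$ and are not claimed uniformly as $r\to1$. The extremal populations are artificial, and the attack in Proposition 5.3 uses exhaustive search. We make no claim that miRNA profiles have this structure. The longitudinal miRNA experiment of [5] has $m/n\approx150$, where our error bound is informative only for $r$ of order $0.01$ or less. It therefore does not certify that dataset as safe.

## A Proofs

**Notation.** From here on, $W_i$ is the profile of individual $i$, $W^j$ is column $j$ of the pool's profiles, and $\mathbf W$ is the whole table. We index $X$ in the same way. For every $\nu$, the column $W^j$ has law $\mathcal N(0,\mathrm{Id}_n)$.

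Let $h_l$ be the orthonormal Hermite polynomials, so that $\mathbb E[h_l(X_{ij})\mid W_i]=r^{l/2}h_l(W_{ij})$. Let $D=K$ if $K$ is finite. If $K=\infty$, then $D$ is an integer that we may take as large as we wish. For $x\in\mathbb R^n$, put

$$S_l(x)=n^{-1/2}\sum_ih_l(x_i),\qquad S=(S_1,\dots,S_D).$$

Then $S(X^j)$ is a function of $R_j$. By the central limit theorem (CLT), $(S(W^j),S(X^j))$ converges in law to $D$ independent Gaussian pairs with correlations $r^{l/2}$. This limit has mutual information $B_D$. Its likelihood ratio against the product of its marginals has second moment $e^{2B_D}$.

Besides the chain rule and data processing, we use four standard facts [18]:

- Mutual information is lower semicontinuous under weak convergence.
- $I(U;V)\le\mathbb E\,D_{\rm KL}(P_{V|U}\|Q)$ for every law $Q$, and likewise conditionally.
- $I(\Delta;\Delta+\varepsilon Z)\le\mathbb E|\Delta|^2/(2\varepsilon^2)$ for an independent standard Gaussian vector $Z$.
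- $D_{\rm KL}(P\|Q)\ge\mathbb E_Pg+1-\mathbb E_Qe^g$ for bounded $g$.

### A.1 One Feature, and Proof of Theorem 4.1

**Lemma A.1.** *Let $C_n=I(W^j;R_j)$. Then $C_n\le2B_K$ for all $n\ge2$, and $\limsup_nC_n\le B_K$.*

*Proof.* For $K=1$, the release depends on $W^j$ only through its mean. The two means are jointly Gaussian with correlation $\sqrt r$, so $C_n=B_1$.

Otherwise, $R_j$ records the orbit of $X^j$ under a group of orthogonal maps. For $K=2$ it is the group of all orthogonal maps fixing the all-ones vector. For $K=\infty$ it is the group of coordinate permutations. Conditional expectation given $R_j$ is the orthogonal projection $\Pi$ that averages over this group.

By Mehler's formula, the likelihood ratio of $(W^j,R_j)$ against the product of its marginals is

$$L=\sum_{\alpha\in\mathbb N^n}r^{|\alpha|/2}\,h_\alpha(w)\,\Pi h_\alpha(x),\qquad h_\alpha(x)=\prod_ih_{\alpha_i}(x_i).$$

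Expectations in this proof are under the product law. The group preserves the span of $\{h_\alpha:|\alpha|=d\}$ and acts on it as on the homogeneous polynomials of degree $d$. Hence $\sum_{|\alpha|=d}\|\Pi h_\alpha\|_2^2$ is the dimension of the space of invariant homogeneous polynomials of degree $d$.

The invariants are generated by the power sums of degree at most $K$. This dimension is therefore at most the number of partitions of $d$ into parts of size at most $K$, and

$$\mathbb EL^2\le\prod_{l\le K}(1-r^l)^{-1}=e^{2B_K}.$$

Jensen's inequality gives $C_n\le\log\mathbb EL^2\le2B_K$.

For the limit, fix $\eta>0$. Choose $D$ and a finite partition of $\mathbb R^{2D}$ into boxes such that the quantized likelihood ratio of the Gaussian limit has second moment greater than $e^{2B_K}-\eta^2$. Let $L'$ be the conditional expectation of $L$ given the box containing $(S(w),S(x))$. By the CLT, for large $n$,

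$$\mathbb E(L-L')^2=\mathbb EL^2-\mathbb EL'^2\le\eta^2,\qquad\mathbb EL'\log L'\le B_K+\eta.$$

Apply $a\log(a/b)\le(a-b)+(a-b)^2/b$ with $a=L$ and $b=L'+\eta$:

$$\mathbb EL\log\frac L{L'+\eta}\le-\eta+\frac{2\eta^2}\eta=\eta.$$

Also $\mathbb EL\log(L'+\eta)=\mathbb EL'\log(L'+\eta)\le\mathbb EL'\log L'+\eta$. Adding these gives $C_n=\mathbb EL\log L\le B_K+3\eta$. ∎

**Proof of Theorem 4.1.** Data processing gives $\Lambda(\nu)\le I(W_1;R)$. The profiles are independent and $R$ is symmetric in the individuals, so the chain rule gives

$$p\,I(W_1;R)\le I(W_1,\dots,W_p;R)\qquad\text{for }p\le n.\tag{3}$$

Given $\mathbf W$, the $R_j$ are independent, and the law of $R_j$ depends only on $W^j$. Thus $I(\mathbf W;R)\le\sum_jI(W^j;R_j)$. Taking $p=n$ yields

$$\Lambda^*\le\frac mnC_n.\tag{4}$$

Lemma A.1 gives the first inequality of the theorem, and (1) gives the error bound.

Finally, expanding the logarithms gives $2B_\infty=\sum_{i\ge1}\frac1i\frac{r^i}{1-r^i}$. Since $1-r^i\ge i\,r^{i-1}(1-r)$, the $i$-th term is at most $\frac1{i^2}\frac r{1-r}$. Its ratio to this bound tends to 1 as $r\to1$. This proves the second inequality and, by dominated convergence, (2). ∎

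**Lemma A.2.** *Let $m=1$. Then $\liminf_nn\,I(W_1;R)\ge A_K$. The likelihood ratio $L$ of $(W_1,R)$ against the product law satisfies $\mathbb EL^2\le1+\frac r{(1-r)n}$ under that law.*

*Proof.* Work under the product law, and let $T_\infty=\sum_{l\ge1}r^{l/2}h_l(W_1)S_l(X^1)$. Mehler's formula and symmetry show that $V=\sqrt n(L-1)$ equals $\mathbb E[T_\infty\mid W_1,R]$. Hence $\mathbb EV^2\le r/(1-r)$, which is the second claim.

Let $T$ be the sum of the first $D$ terms of $T_\infty$. It is a function of $(W_1,R)$, so $\mathbb EVT=\mathbb ET^2=2A_D$. Its fourth moment is bounded in $n$. The inequality

$$x\log x-x+1\ge\frac{(x-1)^2}{2(1+|x-1|/3)}\qquad(x\ge0)$$

and Cauchy–Schwarz give

$$(2A_D)^2\le2n\,I(W_1;R)\cdot\mathbb E\Big[T^2\Big(1+\frac{|V|}{3\sqrt n}\Big)\Big]=2n\,I(W_1;R)\,\big(2A_D+o(1)\big).$$

Let $n\to\infty$ and then, if $K=\infty$, let $D\to\infty$. ∎

### A.2 The Sharp Upper Bound for $m\ll n$

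The next lemma has no dependence on the dimension and assumes nothing about dependence among coordinates.

**Lemma A.3.** *Let $(w_i,a_i)_{i\le N}$ be i.i.d., where $a_i$ is a centered random vector with $|a_i|\le\delta\varepsilon$ and $\delta\le1$. Suppose $\Sigma=\operatorname{Cov}(a_1)$ is invertible, and put $\Gamma=\operatorname{Cov}(\mathbb E[a_1\mid w_1])$. Let $U=\sum_ia_i+\varepsilon Z$, with $Z$ an independent standard Gaussian vector. Then*

$$I(w_1;U)\le\frac{\operatorname{tr}(\Gamma\Sigma^{-1})}{2N}+O(\delta^3),$$

*with an absolute implied constant.*

*Proof.* Rescale so that $\varepsilon=1$. Let $V=U-a_1$ and $\zeta(v)=\mathbb E[Z\mid V=v]$. For a fixed $a$ with $|a|\le\delta$, the density of $V+a$ relative to $V$ is

$$L_a=\mathbb E\big[e^{\langle a,Z\rangle-|a|^2/2}\,\big|\,V\big]=1+\langle a,\zeta(V)\rangle+e_a.$$

Conditional Jensen gives, for every fixed vector $v$,

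$$\|e_a\|_2^2\le e^{|a|^2}-1-|a|^2\le\delta^4,\qquad\|L_a-1\|_3=O(\delta),\qquad\|\langle v,\zeta(V)\rangle\|_4=O(|v|).\tag{5}$$

Put $b=\mathbb E[a_1\mid w_1]$, so that $|b|\le\delta$. Define

$$x=\mathbb E\langle b,\zeta(V)\rangle^2=\mathbb E\big|\Gamma^{1/2}\zeta(V)\big|^2.$$

Given $w_1$, the density of $U$ relative to $V$ is $\mathbb E[L_{a_1}\mid w_1,V]$. Use the law of $V$ as the reference law, together with $y\log y-y+1\le\frac12(y-1)^2+\frac12|y-1|^3$. By (5),

$$I(w_1;U)\le x/2+O(\delta^3).\tag{6}$$

To bound $x$, we evaluate $J=\mathbb E\langle\Gamma\Sigma^{-1}a_1,\zeta(U)\rangle$ in two ways.

First, change measure from $U$ to $V$, which is independent of $a_1$:

$$J=\mathbb E\big[\langle\Gamma\Sigma^{-1}a_1,\zeta(V)\rangle\,\big(1+\langle a_1,\zeta(V)\rangle+e_{a_1}\big)\big].$$

The first term is zero and the second equals $x$. Since $\Gamma\preceq\Sigma$, we have $\mathbb E|\Gamma\Sigma^{-1}a_1|^2=\operatorname{tr}(\Gamma\Sigma^{-1}\Gamma)\le\operatorname{tr}\Gamma\le\delta^2$. The third term is therefore $O(\delta^3)$, and $J=x+O(\delta^3)$.

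Second, by symmetry we may replace $a_1$ in $J$ by the average $\bar a=\frac1N\sum_ia_i$. Then

$$J\le\tfrac12\mathbb E\big|\Gamma^{1/2}\Sigma^{-1}\bar a\big|^2+\tfrac12\mathbb E\big|\Gamma^{1/2}\zeta(U)\big|^2=\frac{\operatorname{tr}(\Gamma\Sigma^{-1})}{2N}+\frac x2+O(\delta^4).$$

For the last step, the density of $U$ relative to $V$ is within $\delta^2$ of 1 in $L^2$, because $a_1$ is centered. Moreover, $|\Gamma^{1/2}\zeta(V)|^2$ is the average over $b$ of $\langle b,\zeta(V)\rangle^2$, so by (5) its $L^2$ norm is $O(\delta^2)$.

Comparing the two evaluations gives $x\le\operatorname{tr}(\Gamma\Sigma^{-1})/N+O(\delta^3)$. Substitute this into (6). ∎

**Lemma A.4.** *Fix $r$ and $K$. If $m/n\to0$, then $\sup_\nu I(W_1;R)\le(A_K+o(1))\,m/n$.*

*Proof.* Fix $\eta>0$ and $t\in(0,1)$. We replace the release by a noisy sum that retains almost all of its information, and then apply Lemma A.3.

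*Step 1: the noisy sum.* Choose $D$ and $\varepsilon>0$ with

$$\frac12\sum_{l\le D}\log\frac{1+\varepsilon^2}{1+\varepsilon^2-r^l}>B_K-\eta.$$

Let $f:\mathbb R\to\mathbb R^D$ be bounded and centered under $\mathcal N(0,1)$. With fresh standard Gaussian vectors $\tilde Z_j$, put

$$U_j=n^{-1/2}\sum_if(X_{ij})+\varepsilon\tilde Z_j,\qquad U=(U_1,\dots,U_m).$$

Write $\Sigma_0=\operatorname{Cov}f(X_{1j})$ and $\Gamma_0=\operatorname{Cov}\mathbb E[f(X_{1j})\mid W_{1j}]$. We take $f$ so close in $L^2$ to $h=(h_1,\dots,h_D)$ that:

- (i) $\mathbb E|f-h|^2\le2\varepsilon^2\eta$;
- (ii) the Gaussian limit of $(S(W^j),U_j)$ has mutual information greater than $B_K-\eta$;
- (iii) $\Sigma_0-\Gamma_0\succ0$ and $\operatorname{tr}(\Gamma_0\Sigma_0^{-1})<2A_K+\eta$.

This is possible by continuity. At $f=h$ we have $\Sigma_0=\mathrm{Id}$ and $\Gamma_0=\operatorname{diag}(r^l)$, and the information in (ii) is the sum displayed above.

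*Step 2: little information is lost.* We have $U_j=S(X^j)+\Delta+\varepsilon\tilde Z_j$, where $\mathbb E|\Delta|^2=\mathbb E|f-h|^2$. Since $S(X^j)$ is a function of $R_j$, property (i) gives

$$I(W^j;U_j\mid R_j)\le I(\Delta;\Delta+\varepsilon\tilde Z_j)\le\eta.$$

For large $n$, Lemma A.1 gives $C_n\le B_K+\eta$. Property (ii) and lower semicontinuity give $I(W^j;U_j)\ge B_K-\eta$. Therefore

$$I(W^j;R_j\mid U_j)=C_n+I(W^j;U_j\mid R_j)-I(W^j;U_j)\le3\eta.$$

Given $\mathbf W$, the pairs $(R_j,U_j)$ are independent, and the law of the $j$-th depends only on $W^j$. Using $\prod_jP_{R_j|U_j}$ as the reference law gives $I(\mathbf W;R\mid U)\le3\eta m$.

*Step 3: reduction to one individual.* Let $p=\lceil tn\rceil$. By (3) and Step 2,

$$p\,I(W_1;R)\le I(W_1,\dots,W_p;U)+3\eta m.$$

Expand the first term by the chain rule. In its $i$-th summand, additionally reveal the profiles and records of the other $p-1$ individuals among the first $p$. This can only increase the summand, since they are independent of $W_i$. Their contributions can then be subtracted from $U$, so

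$$I(W_1;R)\le I(W_1;U')+\frac{3\eta m}{tn}.\tag{7}$$

Here $U'$ is formed like $U$, with the same scaling and noise, from only $N=n-p+1\ge(1-t)n$ individuals including individual 1.

*Step 4: the trace.* Apply Lemma A.3 with $w_i=W_i$ and $a_i=n^{-1/2}(f(X_{ij}))_{j\le m}$, so that $\delta=O(\sqrt{m/n})$. The features of $X_i$ are independent given $W_i$. Hence $n(\Sigma-\Gamma)$ is block diagonal with blocks $\Sigma_0-\Gamma_0$, and $\Sigma$ is invertible.

The diagonal blocks of $n\Sigma$ equal $\Sigma_0$. By the Schur complement formula, those of $(n\Sigma)^{-1}$ are $\succeq\Sigma_0^{-1}$. Thus

$$\operatorname{tr}(\Gamma\Sigma^{-1})=mD-\operatorname{tr}\big((\Sigma-\Gamma)\Sigma^{-1}\big)\le mD-m\operatorname{tr}\big((\Sigma_0-\Gamma_0)\Sigma_0^{-1}\big)=m\operatorname{tr}(\Gamma_0\Sigma_0^{-1}).$$

With (iii) and (7), we obtain uniformly in $\nu$

$$\frac nmI(W_1;R)\le\frac{2A_K+\eta}{2(1-t)}+O\big(\sqrt{m/n}\big)+\frac{3\eta}t.$$

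Let $m/n\to0$, then $\eta\to0$, and then $t\to0$. ∎

### A.3 The Constructions

**Proof of Lemma 5.1.** Given the codebook, $(c_{\tau j},W_j)$ is the quantile coupling of the empirical distribution $F_M$ of column $j$ with the Gaussian distribution $\Phi$. Hence

$$\mathbb E|W_j-c_{\tau j}|=\mathbb E\int|F_M-\Phi|\le M^{-1/2}\int\sqrt{\Phi(1-\Phi)},$$

and the last integral is finite.

For part 2, fix $\tau$ and average over the codebook, which makes the features independent. The cell of $\tau$ agrees in sign with $Y_j$ with probability $\frac12+\kappa$. The cell of any other fixed type is uniform among the remaining $M-1$ cells, so it agrees with probability at most $\frac12$.

By Hoeffding's inequality, each type's count of agreements falls on the wrong side of $(\frac12+\frac\kappa2)k$ with probability at most $e^{-\kappa^2k/2}$. The error probability is at most $Me^{-\kappa^2k/2}\le1/M$. ∎

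**Proof of Proposition 5.2.** Let $P^\circ$ and $Q^\circ$ be the laws of $(W_1,R)$ and $(W_0,R)$ for independent features. Let $L^\circ$ be their likelihood ratio, and put $\chi=r/(1-r)$. Lemma A.2 and tensorization give

$$\Lambda^\circ:=D_{\rm KL}(P^\circ\|Q^\circ)\ge(A_K-o(1))\frac mn,\qquad\mathbb E_{P^\circ}L^\circ\le e^{\chi m/n}.$$

Set $\lambda=\chi m/n+2\log n$ and $M=2\lceil m^2n^6e^{2\lambda}\rceil$. Since $\log m\le\log n+m/n$, we have $\log M=O(\log n+m/n)$. Lemma 5.1 therefore applies if $C_0$ is large enough.

Let $\bar P$ and $\bar Q$ be the laws of $(c_{\hat\tau(Y)},R)$ under the two hypotheses, averaged over the codebook. Here $c_u$ denotes row $u$. We compare them with $P^\circ$ and $Q^\circ$ in total variation.

- Replacing $\hat\tau(Y)$ by the target's true type costs at most $1/M$.
- Replacing every $W_{ij}$ by $c_{\tau_ij}$ in the study records costs $O(nmM^{-1/2})$. This follows from Lemma 5.1, because shifting a Gaussian of variance $1-r$ by $x$ costs $O(|x|)$.
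- The types $\tau_0,\dots,\tau_n$ are distinct except with probability $O(n^2/M)$. When they are distinct, their rows are independent standard Gaussian vectors.

Both distances are thus $O(n^{-2}e^{-\lambda})$.

Let $g$ be $\log L^\circ$ clipped to $[-\lambda,\lambda]$. Then

$$\mathbb E_{P^\circ}g\ge\Lambda^\circ-e^{-\lambda}\mathbb E_{P^\circ}L^\circ\ge\Lambda^\circ-n^{-2},\qquad\mathbb E_{Q^\circ}e^g\le1+n^{-2}.$$

Passing to $\bar P$ and $\bar Q$ changes each expectation by $O(n^{-2})$. Apply the variational bound for each codebook and average:

$$\mathbb E_c\Lambda(\nu_c)\ge\mathbb E_{\bar P}g+1-\mathbb E_{\bar Q}e^g\ge\Lambda^\circ-O(n^{-2}).$$

Since $n^{-2}=o(m/n)$, the claim follows. ∎

**Proof of Proposition 5.3.** Fix $\theta\in(0,1)$ and $D$. Let $M$ be the largest even integer not exceeding $n\exp((1-\theta)B_Dm/n)$. Then $n/M\to0$ and $\log M\le\log n+B_\infty m/n$. Lemma 5.1 applies with a constant $C_0$ that does not depend on $\theta$ or $D$. Probabilities below include the choice of codebook.

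*The attack.* Define functions with values in $\mathbb R^D$ by

$$H_l(w,z)=\frac{h_l(\sqrt r\,w+\sqrt{1-r}\,z)}{\sqrt{1-r^l}},\qquad g_l(w)=\sqrt{\frac{r^l}{1-r^l}}\;h_l(w).$$

For independent standard Gaussians $w,z$, we have $g(w)=\mathbb E[H(w,z)\mid w]$. The covariance of $g$ is $\Omega=\operatorname{diag}(r^l/(1-r^l))$, and that of $H-g$ is $\mathrm{Id}$. Note that $\frac12\log\det(\mathrm{Id}+\Omega)=B_D$.

From $R$, the adversary computes $y_j=n^{-1/2}\sum_iH(W_{ij},Z_{ij})$ for all $j$. For a set $T$ of types, put

$$F(T)_j=n^{-1/2}\sum_{u\in T}g(c_{uj}).$$

The adversary chooses $\hat T$ minimizing $|y-F(T)|$ over sets of size $n$, and declares membership if $\hat\tau(Y)\in\hat T$. A non-member's type is uniform and independent of $\hat T$. Hence, for large $n$,

$$\mathrm{FPR}\le\frac{n+1}M\le2e^{-(1-\theta)B_Dm/n}.\tag{8}$$

*Step 1: an idealized release.* Let $\mathcal I$ be the set of participants whose type repeats that of an earlier participant. Give them distinct unused types $\tau_i'$, by a rule depending only on the types, and put $\tau_i'=\tau_i$ otherwise. The set $T_0=\{\tau_i'\}$ has size $n$ and contains every type in the pool. Define

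$$y_j^\circ=n^{-1/2}\sum_iH(c_{\tau_i'j},Z_{ij}).$$

We claim that

$$\mathbb E|y-y^\circ|^2=o(m).\tag{9}$$

Fix $j$, and first replace $W_{ij}$ by $c_{\tau_ij}$. Given the codebook, the differences $d_i=H(W_{ij},Z_{ij})-H(c_{\tau_ij},Z_{ij})$ are i.i.d. with mean $-M^{-1}\sum_ug(c_{uj})$. So

$$\mathbb E\Big|n^{-1/2}\sum_id_i\Big|^2\le\mathbb E|d_1|^2+\frac nM\operatorname{tr}\Omega.$$

Here $\mathbb E|d_1|^2\to0$ by Lemma 5.1 and uniform integrability, since $H$ is a polynomial with Gaussian arguments.

Next replace $\tau_i$ by $\tau_i'$ for $i\in\mathcal I$. Given the types, the terms removed or added are centered, and they are independent unless their types coincide. If $N_u$ participants have type $u$, the change has second moment $O\big(n^{-1}\sum_uN_u(N_u-1)\big)$. Its expectation is $O(n/M)\to0$, which proves (9).

Let $\xi=y^\circ-F(T_0)$. Its $m$ blocks are i.i.d., with covariance $\mathrm{Id}$ and bounded fourth moments, so $|\xi|^2=mD+o_P(m)$. The choice of $\hat T$ gives $|y^\circ-F(\hat T)|\le|\xi|+2|y-y^\circ|$. Therefore

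$$|y^\circ-F(\hat T)|^2\le mD+o_P(m).\tag{10}$$

*Step 2: sets far from $T_0$ fit badly.* Condition on the types, and put $\eta=\theta^2B_D/8$. We show that, with probability $1-o(1)$, every set $T$ of size $n$ with $|T_0\setminus T|\ge\theta n$ satisfies

$$|y^\circ-F(T)|^2>m(D+2\eta).\tag{11}$$

Write $J=T_0\setminus T$, $J'=T\setminus T_0$ and $q=|J|/n\in[\theta,1]$. Then

$$y^\circ-F(T)=v-F(J'),\qquad v=\xi+F(J).$$

The vector $v$ depends only on the rows in $T_0$ and on the $Z_{ij}$, and $F(J')$ is independent of these. Both vectors have i.i.d. blocks. The blocks are normalized sums of independent centered terms, with covariances $\mathrm{Id}+q\Omega$ and $q\Omega$ respectively.

By the CLT for bounded Lipschitz functions, $\mathbb E\exp(-|x-F(J')_1|^2/2)$ differs by $o(1)$, uniformly in $x$ and $q$, from

$$\psi_q(x)=\det(\mathrm{Id}+q\Omega)^{-1/2}\exp\big(-\tfrac12x^\top(\mathrm{Id}+q\Omega)^{-1}x\big).$$

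For $V\sim\mathcal N(0,\mathrm{Id}+q\Omega)$, concavity of the logarithm gives

$$\mathbb E\log\psi_q(V)=-\tfrac12\log\det(\mathrm{Id}+q\Omega)-\tfrac D2\le-qB_D-\tfrac D2.$$

By Dini's theorem, there is $\beta>0$ such that replacing $\psi_q$ by $\psi_q+\beta$ raises this expectation by at most $\eta$, for all $q\in[\theta,1]$. The function $\log(\psi_q+\beta)$ is bounded and Lipschitz, uniformly in $q$. By the CLT, replacing $V$ by $v_j$ costs at most a further $\eta$ for large $n$. Hoeffding's inequality now gives

$$\sum_j\log\big(\psi_q(v_j)+\beta\big)\le m\big(-qB_D-\tfrac D2+3\eta\big)\tag{12}$$

except with probability $e^{-c'm}$, for a constant $c'>0$. There are at most $2^n$ sets $J$ and $m/n\to\infty$. Thus (12) holds for all of them with probability $1-o(1)$.

Condition on the rows in $T_0$ and on the $Z_{ij}$, and suppose (12) holds for all $J$. By Markov's inequality, for large $n$ a given pair $(J,J')$ violates (11) with probability at most

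$$e^{m(D/2+\eta)}\prod_j\big(\psi_q(v_j)+\beta\big)\le e^{-m(qB_D-4\eta)}.$$

For each $J$, the number of choices of $J'$ is at most

$$\Big(\frac{eM}{qn}\Big)^{qn}\le e^n\,e^{q(1-\theta)B_Dm},$$

because $q\log(e/q)\le1$. The total failure probability is at most $(2e)^ne^{-m(\theta^2B_D-4\eta)}$, which tends to 0. This proves (11).

*Step 3: the true-positive rate.* By (10) and (11), with probability $1-o(1)$ the set $\hat T$ misses fewer than $\theta n$ types of $T_0$. It then misses the types of at most $\theta n+|\mathcal I|$ participants, and $\mathbb E|\mathcal I|=o(n)$. Symmetry and Lemma 5.1 give $\mathrm{TPR}\ge1-2\theta$ for large $n$.

This bound and (8) are averages over the codebook. By Markov's inequality, some codebook has both

$$\mathrm{TPR}\ge1-6\theta\qquad\text{and}\qquad\mathrm{FPR}\le6e^{-(1-\theta)B_Dm/n}.$$

Since $m/n\to\infty$, the proposition follows by running the argument with a smaller $\theta$ and, if $K=\infty$, a large enough $D$. ∎

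### A.4 The Remaining Statements

**Proof of Theorem 4.2.** Part 1 combines (4), Lemma A.1 and Proposition 5.2. Part 2 then follows from Lemma A.4, since $\Lambda(\nu)\le I(W_1;R)$.

For part 3, apply data processing to the output of any test:

$$\Lambda\ge\mathrm{TPR}\cdot\log(1/\mathrm{FPR})-\log2.$$

Proposition 5.3 gives $\liminf\frac nm\Lambda^*\ge(1-\theta)^2B_K$ for every $\theta\in(0,1)$. This matches the upper bound in part 1. ∎

**Proof of Proposition 4.3.** By independence, $\Lambda(\nu)$ is $k$ times the leakage of a single feature. The two measurements of that feature are jointly Gaussian with correlation $\sqrt{rs}$. Its leakage therefore equals $I(W_1;R)$ in the model with $m=1$ and reliability $rs$. Apply Lemmas A.2 and A.4 to that model. ∎

**Proof of Corollary 4.4.** Part 1 follows from Theorem 4.1.

For part 2, use the population of Section 5.1 with $M=2n^2$ and $m=k=\lceil4\kappa^{-2}\log M\rceil$. Since $r=1$, each value in the first published column lies in the cell of its owner's type. That column therefore reveals the set of types in the pool. The adversary declares membership if $\hat\tau(Y)$ belongs to this set.

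By Lemma 5.1, the two error probabilities sum to at most $1/M+(n+1)/M\le1/n$ on average over the codebook. Some codebook achieves this bound. ∎
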